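# How Many Rounds Does Online Load-Balancing Need to Learn from a Robust Oracle?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fractional online load-balancing with restricted assignments on $m$ machines. Argue, Frieze, Gupta and Seiler showed that when the optimal load is large, $O(\log^2 m)$ rounds of noisy statistical queries reduce the competitive ratio from $\Theta(\log m)$ to any constant above $1$. Could far fewer rounds do?

We show that for every fixed ratio $\alpha>1$, the right number of rounds is $\Theta(\log^2 m/\log\log m)$. Moreover, with $o((\log m/\log\log m)^2)$ rounds the ratio remains $\Omega(\log m)$, as it is with no queries at all. The lower bounds allow $\exp(m^c)$ arbitrary statistical queries and adversarial relative errors as small as $m^{-c}$, for a small constant $c>0$. They assume that the oracle does not resolve counts below a threshold. The upper bound needs the error, and the threshold divided by the optimal load, to be below a small constant.

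## 1 Introduction

An online algorithm can do much better than its worst case if it first learns something about its input. Load-balancing is a clean example. Unit jobs arrive one by one, each must be placed on one of its allowed machines, and we want to minimize the maximum load. Without advance information, the best competitive ratio is $\Theta(\log m)$ [Azar et al., 1995].

Argue et al. [2022] showed how to come close to ratio $1$ given a random $p$-fraction of the jobs, provided the optimal load is large. Their algorithm sees the instance through a *$(k,\delta)$-robust oracle*, which estimates a sum over the jobs to within a factor $1+\delta$ and treats sums below $k$ as $k$. They prove that
$$O\big(\varepsilon^{-2}\log m\,\log(m/\varepsilon)\big)$$
rounds of queries give ratio $1+O(\varepsilon)$, and they answer each round from a fresh part of the sample. The number of rounds therefore determines how much data the method uses.

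Their algorithm asks only for the machine loads under one weight vector per round, and it ignores the history once the jobs start arriving. How many rounds could we save with better queries and an adaptive online phase? We show that for a constant ratio the saving is a factor of $\Theta(\log\log m)$.

**Our Contributions.** Let $L$ be the optimal load. For $1+m^{-c}\le\alpha\le c\ln m$ and $\varepsilon:=\min(\alpha-1,1)$, every $\alpha$-competitive algorithm needs
$$\Omega\left(\frac{\log m}{\log\alpha}\cdot\frac{\log m}{\log(\varepsilon^{-1}\log m)}\right)\tag{1}$$
rounds (Theorem 2.2). The algorithm may be randomized and fractional, may know $L$, and may ask $Q\le\exp(m^c)$ arbitrary statistical queries. We assume that the oracle is at most polynomially accurate, meaning $\delta\ge m^{-c}$ and $k\ge m^{-c}L$. We also assume $k=\Omega(\delta^{-2}\log(Qm))$ and $L=\Omega(\varepsilon^{-2}\log m)$.

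When $\alpha$ is bounded away from $1$, and $\delta$ and $k/L$ are below a suitable constant, a deterministic fractional algorithm matches (1) with $m$ queries per round (Theorem 3.1). Under these assumptions we obtain the following picture.

| Competitive ratio | Rounds |
|---|---|
| $O(\log m)$ | $0$ [Azar et al., 1995] |
| $c\ln m$ | $\Theta\big((\log m/\log\log m)^2\big)$ |
| any constant above $1$ | $\Theta(\log^2m/\log\log m)$ |
| $1+\varepsilon$, for $m^{-c}\le\varepsilon\le1$ | $\Omega\big(\varepsilon^{-1}\log^2m/\log(\varepsilon^{-1}\log m)\big)$ |

So improving the worst-case ratio by a large constant factor takes almost as many rounds as reaching ratio $1.01$. In particular, for constant $\varepsilon$, substituting a better oracle algorithm into the analysis of Argue et al. reduces their additive term $O(\log^3m/p)$ by at most a factor $O(\log\log m)$.

The lower bound concerns algorithms that work with every robust oracle. It does not apply to algorithms that inspect individual sampled jobs.

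**Our Techniques.** We place the machines in random hidden classes. We first show that a round of arbitrary queries can be answered using only one step of *color refinement*. That is, the oracle needs to separate two classes only if they have different degrees from jobs that can already be told apart.

We then build an instance on which refinement is slow. Within a *phase*, each step exposes one kind of job, and the degrees that remain hidden fall by a polylogarithmic factor. This lasts about $\log m/\log\log m$ steps. The last jobs to be exposed have been padding the next group of machines to equal degree, so their exposure starts a new phase with the full range of degrees. A restart costs only a factor $1+O(\alpha-1)$ in the number of machines, which is why the two logarithms in (1) multiply. Behind the last phase we hide an instance that is hard online.

### 1.1 Related Work

Online algorithms with a sample were introduced by Kaplan et al. [2020]. For load-balancing, Faw et al. [2026] obtain ratio $1+O(\varepsilon)$ once $L=\Omega(p^{-1}\varepsilon^{-2}\log m)$, by running a random-order algorithm on the sample. Thus a sample sized for a single round of queries already holds enough information, and our lower bound separates oracle access from sample access. Hebbar et al. [2026] settled the facility location question of Argue et al.

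The round bound of Argue et al. builds on the distributed algorithm of Ahmadian et al. [2021]. The closest lower bound we know is the $\Omega(\log\Delta/\log\log\Delta)$ bound of Kuhn et al. [2016] for distributed matching and covering in graphs of degree $\Delta$. A single phase of our construction follows their idea of hiding nodes behind geometrically varying degrees. Diakonikolas and Kornowski [2026] determine the deterministic matrix-vector query complexity of packing and covering LPs up to a logarithmic factor. Neither model allows batches of arbitrary statistical queries.

Robust oracles are a variant of the statistical query model of Kearns [1998], in which the need for interaction was studied by Dagan and Feldman [2020], among others. Revealing a random partition one part per round is a standard device [Balkanski and Singer, 2018; Chakrabarty et al., 2021]. Our use of hypercontractivity follows Feldman et al. [2018], and the hidden online instance is a version of the halving construction of Azar et al. [1995].

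Our algorithm is an ascending auction in the style of Demange et al. [1986]. It uses the raise-or-stuck argument of Ben-Basat et al. [2019] and an expansion argument like that of Ahmadian et al.

## 2 A Lower Bound for Robust Oracle Access

Let $V$ be the set of $m$ machines. A job is a nonempty set $e\subseteq V$, and an instance $\mathcal I$ is a sequence of jobs. A fractional assignment splits each job among its machines. We write $\mathrm{FOpt}(\mathcal I)$ for the smallest possible maximum load.

**Definition 2.1 (Robust Oracle; Argue et al., 2022).** *A query is a function $f:2^V\to[0,1]$, with value $f(\mathcal I):=\sum_{e\in\mathcal I}f(e)$. A $(k,\delta)$-robust oracle may return any number within a factor $1+\delta$ of $\max(f(\mathcal I),k)$.*

An *$r$-round algorithm* is told $L=\mathrm{FOpt}(\mathcal I)$ and submits $r$ batches of queries, each chosen using the earlier answers. It then assigns the jobs of $\mathcal I$ online, fractionally and irrevocably. It is *$\alpha$-competitive* if, for every instance with optimum $L$ and every robust oracle, its maximum load is at most $\alpha L$ with probability at least $1/2$. By Markov's inequality, an algorithm with expected load at most $\alpha L$ is $(2\alpha-1)$-competitive in this sense.

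**Theorem 2.2 (Lower Bound).** *There are constants $c,C>0$ such that the following holds for all large $m$. Let $1+m^{-c}\le\alpha\le c\ln m$ and $\varepsilon:=\min(\alpha-1,1)$. Suppose that $L$ is an integer and*
$$1\le Q\le e^{m^c},\qquad m^{-c}\le\delta\le1,\qquad k\ge C\delta^{-2}\ln(Qm),\qquad C\varepsilon^{-2}\ln m\le L\le m^ck.$$
*Then every $\alpha$-competitive algorithm that asks at most $Q$ queries of a $(k,\delta)$-robust oracle needs*
$$\Omega\left(\frac{\log^2m}{\log\alpha\cdot\log(\varepsilon^{-1}\log m)}\right)$$
*rounds.*

Throughout this section $c$ is sufficiently small, $C$ and $m$ are sufficiently large, and $L_0:=L/(1+\varepsilon)$.

### 2.1 Templates and Random Instances

A *template* consists of machine *classes* and job *types*. Each class $a$ has a mass $\pi(a)>0$, and these masses sum to $1$. Each type $t$ has a mass $w_t$ and $d$ *slots*, where slot $i$ is a probability distribution $\nu_{t,i}$ on the classes. A slot is *uniform* on a set of classes if it equals $\pi$ conditioned on that set.

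Put $g_{t,i}(a):=\nu_{t,i}(a)/\pi(a)$. The *degree* of class $a$ from this slot is $w_tg_{t,i}(a)$. Degrees from several slots or types add up. With $\pi_*:=\min_a\pi(a)$, we will always have
$$d\le m^{1/200},\qquad \pi_*\ge m^{-1/200},\qquad \textstyle\sum_tw_t\le2.\tag{2}$$

To draw an instance, give each machine $v$ an independent class $\sigma(v)\sim\pi$. For each type $t$ and each ordered tuple $\mathbf v=(v_1,\dots,v_d)$ of distinct machines, create an independent Poisson number of copies of the job $\{v_1,\dots,v_d\}$, with mean
$$\frac{mL_0}{(m)_d}\;w_t\prod_{i=1}^dg_{t,i}(\sigma(v_i)).$$
Here $(m)_d$ is the number of such tuples. The algorithm sees each job only as an unordered set.

Call $\sigma$ *typical* if every class $a$ contains $(1\pm m^{-1/3})m\pi(a)$ machines. The following routine estimates are proved in Appendix A.

**Lemma 2.3 (Counting Lemma).** *The labeling $\sigma$ is typical with probability $1-o(1)$. Given a typical $\sigma$:*

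*i. The expected number of jobs of type $t$ is $(1\pm m^{-0.3})mL_0w_t$.*

*ii. The expected number of them with machine $v$ in slot $i$ is at most $(1+m^{-0.3})L_0w_tg_{t,i}(\sigma(v))$.*

### 2.2 Simulating One Round of Queries

We describe what the algorithm knows by a partition $\mathcal P$ of the classes into *cells*. For each machine $v$, it knows the cell $\kappa(v)$ that contains $\sigma(v)$.

**Definition 2.4 (Safe Refinement).** *A refinement $\mathcal P'$ of $\mathcal P$ is safe if the types can be divided into hidden and exposed ones so that:*

*(A) Each slot of a hidden type is supported within one cell of $\mathcal P$, and all hidden types have the same number of slots in each cell.*

*(B) Classes in the same cell of $\mathcal P'$ have the same total degree from the hidden types, and the same degree from each slot of each exposed type.*

**Lemma 2.5 (Simulation Lemma).** *Let $\mathcal P'$ be a safe refinement of $\mathcal P$, and let $\kappa'$ and $\kappa$ be the corresponding labelings. Condition on $\kappa$, fix a query $f$, and let $F:=\mathbb E[f(\mathcal I)\mid\sigma]$. There is a function $\widehat F$ of $\kappa'$ with the following property. If each cell $X$ of $\mathcal P$ contains at most $(1+m^{-1/3})m\pi(X)$ machines, then*
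$$\Pr\Big[\,|F-\widehat F|>m^{-1/4}(F+L_0)\;\Big|\;\kappa\Big]\le2\exp(-m^{1/20}).$$

*Proof.* All expectations are conditional on $\kappa$. The labels $\sigma(v)$ remain independent, and each possible label has probability at least $\pi_*$.

Let $W(a_1,\dots,a_d)$ be the average of $\sum_tw_t\prod_ig_{t,i}(a_i)$ over all permutations of its arguments. Since $f$ ignores order,
$$F=\frac{mL_0}{(m)_d}\sum_{\mathbf v}f(\mathbf v)\,W(\sigma(\mathbf v)).$$
Take the orthogonal (Efron–Stein) decomposition $F=\sum_{S\subseteq V}F_S$, where
$$F_S:=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E[F\mid\sigma_{S'}].$$
Put $F_j:=\sum_{|S|=j}F_S$ and $\widehat F:=F_0+F_1$. For a cell $X$ of $\mathcal P$, let $\bar g_{t,i}(X):=\nu_{t,i}(X)/\pi(X)$, which is the mean of $g_{t,i}$ on $X$.

*Step 1: $\widehat F$ depends only on $\kappa'$.* By symmetry, it suffices to show that $\mathbb E[W(\sigma(\mathbf v))\mid\sigma(v_1)=a]$ is constant as $a$ ranges over a cell of $\mathcal P'$. This expectation equals $\sum_{t,i}w_tg_{t,i}(a)R_{t,i}$, where
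$$R_{t,i}:=\frac1{d!}\sum_{\tau:\,\tau(1)=i}\ \prod_{l\ge2}\bar g_{t,\tau(l)}(\kappa(v_l))$$
and $\tau$ ranges over permutations. The terms of exposed types are constant by (B).

A hidden slot supported in cell $X$ has $\bar g=\mathbf 1_X/\pi(X)$. So by (A), $R_{t,i}$ takes the same value for all hidden slots supported in $\kappa(v_1)$. The other hidden slots have $g_{t,i}(a)=0$. The hidden terms therefore sum to a fixed multiple of the total hidden degree of $a$, which is constant by (B).

*Step 2: second moments.* Let $\overline W(\mathbf v):=\mathbb E[W(\sigma(\mathbf v))]$ and
$$n_S:=\frac{mL_0}{(m)_d}\sum_{\mathbf v\supseteq S}f(\mathbf v)\overline W(\mathbf v).$$
Only tuples containing $S$ contribute to $F_S$. Since $W\ge0$, conditioning on at most $j$ labels multiplies its mean by at most $\pi_*^{-j}$. Hence for $|S|=j$,
$$|F_S|\le(2/\pi_*)^jn_S,\qquad\text{while}\qquad\sum_{|S|=j}n_S=\binom djF_0.$$

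To bound a single $n_S$, choose the positions of $S$ in at most $d^j$ ways. Use $\bar g\le1/\pi_*$ in these positions, and $\sum_v\bar g(\kappa(v))\le(1+m^{-1/3})m$ in the others. With (2), this gives $n_S\le4mL_0\,(d/(\pi_*m))^j$. By orthogonality,
$$\|F_j\|_2^2\le4mL_0F_0\left(\frac{4d^2}{\pi_*^3m}\right)^j.$$

*Step 3: concentration.* Let $q:=m^{1/20}$ and $\Gamma:=2d\sqrt q/\pi_*^2\le2m^{0.04}$. Hypercontractivity (Theorem C.2) gives
$$\|F_j\|_q\le2\sqrt{mL_0F_0}\,(\Gamma/\sqrt m)^j.$$
Sum this bound over $j\ge2$, and apply Markov's inequality to $q$-th powers. With probability at least $1-2e^{-q}$,
$$|F_1|\le2e\Gamma\sqrt{L_0F_0}\qquad\text{and}\qquad|F-\widehat F|\le4e\Gamma^2m^{-1/2}\sqrt{L_0F_0}.$$
In this event $F_0\le F+6\Gamma\sqrt{L_0F_0}$. Hence $F_0\le2F+36\Gamma^2L_0$, and so $\sqrt{L_0F_0}\le7\Gamma(F+L_0)$. The lemma follows because $28e\Gamma^3m^{-1/2}\le m^{-1/4}$. ∎

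### 2.3 The Hard Template

**Parameters.** Set
$$\lambda:=1+12(\alpha-1),\qquad\rho:=1-1/\lambda,\qquad h:=\lceil32\alpha\rceil,\qquad K:=\lceil(\varepsilon^{-1}\ln m)^4\rceil,$$
$$H:=\Big\lfloor\frac{\ln m}{1000\ln\lambda}\Big\rfloor,\qquad B:=\Big\lfloor\frac{\ln m}{1000\ln K}\Big\rfloor,\qquad T:=HB.$$
We have $H,B\ge2$ and $\ln\lambda\le12\ln\alpha$, so $T$ is as large as the bound in Theorem 2.2. Also $\rho\ge\varepsilon/2$, $H\le\varepsilon^{-1}\ln m$ and $B,\alpha,h\le\ln m$. Hence
$$K\ge100\max\{BH^2,\ \alpha T/\rho,\ h/\rho,\ B/\varepsilon\}.\tag{3}$$

For $1\le b\le B$, let $D_b:=K^{2(B-b)}$ and $\Delta_b:=KD_b$. Extend these by $D_{B+1}:=0$, $\Delta_{B+1}:=1$ and $\Delta_{B+2}:=0$. Finally, let
$$d:=K^{2B}+HD_1+2,\qquad\Delta:=\lambda K^{2B}.$$

**Types.** Types $1,\dots,T$ are called *steps*. Step $s=(j-1)B+b$, with $1\le b\le B$, has *phase* $j(s)=j$ and *position* $b(s)=b$. The last step of a phase is its *main* type, and the other steps are *masks*. There are also $h$ *final* types $T+1+i$, one for each *level* $i=0,\dots,h-1$.

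**Classes.** There are four kinds:

- $A_0,\dots,A_h$, which hold the online instance. We write $U_i:=\{A_i,\dots,A_h\}$.
- $G_j$, for each phase $j$.
- $Y_{u,t}$, for each step $u$ and each type $t>u$. We write $Y_u:=\{Y_{u,t}:t>u\}$.
- $Z_t$, for each type $t$ that is not main.

The *pool* $\Pi_j$ consists of $G_j$ and the sets $Y_u$ of phase $j$, and we put $\Pi_{H+1}:=U_0$. For a step $s$, let $P_s$ consist of $G_{j(s)}$ and the sets $Y_u$ with $u>s$ in the same phase.

**Slots.** Each type $t$ has three groups of slots.

- *Probe slots.* For each step $u<t$, there are $D_{b(u)}-D_{b(u)+1}$ slots on the class $Y_{u,t}$.
- *Home slots.* A mask $s$ has $D_{b(s)}$ slots uniform on $P_{s+1}$. The main type of phase $j$ has $D_B=1$ slot on $G_j$. The final type of level $i$ has one slot on $A_i$ and one uniform on $U_{i+1}$.
- *Outer slots.* The remaining slots are identically distributed. They lie on $\Pi_{j+1}$ for the main type of phase $j$, and on $Z_t$ for every other type.

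A step of phase $j$ thus has $d-jD_1$ outer slots, and a final type has $K^{2B}$.

**Masses.** We apply the following rules, working from the last type to the first.

1. Set $\pi(A_i)=2^{-i-1}$ for $i<h$, and $\pi(A_h)=2^{-h}$. The final type of level $i$ has mass $\pi(A_i)/\rho$.
2. Choose $\pi(Y_{u,t})$ and $\pi(Z_t)$ so that type $t$ gives these classes degrees $\Delta_{b(u)}$ and $\Delta$, respectively.
3. Choose the mass of a mask $s$ at position $b$ so that its home slots give degree $\Delta_{b+1}-\Delta_{b+2}$ to each class of $P_{s+1}$.
4. Choose the mass $w_{jB}$ and the outer distribution of the main type of phase $j$ so that every class of $\Pi_{j+1}$ has total degree exactly $\Delta$. Then set $\pi(G_j)=w_{jB}$.

At the end, divide all class and type masses by the total class mass. This does not change any degree.

The degrees in rule 3 telescope, and give
$$\text{every class of }P_s\text{ has degree }\Delta_{b(s)+1}\text{ from the types }t\ge s.\tag{4}$$
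To see this, let $b=b(s)$. A class $Y_{u,t}$ with $b'=b(u)>b$ receives $\Delta_{b'}$ from $t$, and $\Delta_{b+1}-\Delta_{b'}$ from the masks at positions $b,\dots,b'-2$. The class $G_{j(s)}$ receives $\Delta_{b+1}-1$ from the masks and $1$ from the main type.

Hence, before rule 4 pads a pool $\Pi_j$ with $j\le H$, its first set $Y_u$ has degree $\Delta_1$ and the rest of the pool has degree $\Delta_2$. The classes of $U_0$ have degree at most $h/\rho\le\Delta_1$. Since $\Delta_1<\Delta$, rule 4 can always be applied.

The template has two properties that we need. The first is a calculation, given in Appendix B.

**Lemma 2.6 (Feasibility).** *The template satisfies (2). Moreover, each type can split one unit of weight among its slots so that every class has weighted degree at most $1+B/K$.*

**Lemma 2.7 (Delay Lemma).** *There are partitions $\mathcal P_1,\dots,\mathcal P_T$, each a safe refinement of the previous one, such that $U_0$ lies within a single cell of $\mathcal P_T$.*

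*Proof.* The cells of $\mathcal P_s$ are:

- (a) the set $\{Y_{u,t}:t\ge s\}$, for each $u\le s$;
- (b) the set $P_s$;
- (c) the *frozen cell*, made of all pools $\Pi_j$ with $j>j(s)$ and all $Z_t$ with $t\ge s$;
- (d) a singleton for each remaining class.

These partitions successively refine one another, and $U_0$ is always in the frozen cell. To pass from $\mathcal P_s$ to $\mathcal P_{s+1}$, declare the types $t>s$ hidden.

We first check (A). A hidden type has $D_{b(u)}-D_{b(u)+1}$ probe slots in the cell (a) of each $u\le s$. Its probe and home slots in $P_s$ number $D_{b(s)+1}$ in total, by telescoping. All its other slots are supported in the frozen cell.

For (B), consider each kind of non-singleton cell of $\mathcal P_{s+1}$.

- (a) Let $u\le s+1\le t$. The only hidden type that touches $Y_{u,t}$ is $t$, and it gives degree $\Delta_{b(u)}$. The other types that touch it are earlier masks of phase $j(u)$ and the preceding main type. Each of their slots gives the same degree to all of $Y_u$.
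- (b) The hidden degree is constant on $P_{s+1}$ by (4). Each exposed mask of this phase has its home slots uniform on a set containing $P_{s+1}$. The preceding main type, if there is one, gives degree $\Delta-\Delta_2$ throughout $P_{s+1}$. No other type touches this cell.
- (c) Only hidden types touch the frozen cell of $\mathcal P_{s+1}$, and each of its classes has total degree $\Delta$. ∎

### 2.4 Proof of Theorem 2.2

Consider an algorithm with fewer than $T$ rounds, and draw an instance from the template. The final types arrive first, by increasing level, and then the other types arrive. Within a type, the jobs arrive in lexicographic order as sets.

**The optimal load.** Split each job among its slots using the weights of Lemma 2.6. Given a typical $\sigma$, Lemma 2.3 bounds the expected load of each machine by
$$(1+m^{-0.3})(1+B/K)L_0\le(1+\varepsilon/2)L_0.$$
Since $L\ge C\varepsilon^{-2}\ln m$, Theorem C.1 shows that all loads are at most $(1+\varepsilon)L_0=L$ with probability $1-o(1)$.

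To make the optimum exactly $L$, add one extra machine with $L$ singleton jobs that arrive last. Their contribution to each query is known and nonnegative, so adding it preserves the error bounds below. We ignore this machine from now on, since replacing $m$ by $m+1$ affects only the constants.

**The oracle.** Fix the algorithm's coins, and let $\kappa_s$ be the labeling of machines by cells of $\mathcal P_s$. In the *simulated run*, a query in round $s$ receives the answer $\max(\widehat F,k)$, where $\widehat F$ comes from Lemma 2.5 for $\mathcal P_s$ and $\mathcal P_{s+1}$. By induction, the queries of round $s$ depend only on $\kappa_s$. In particular, the whole transcript depends only on $\kappa_T$.

Apply Lemma 2.5 and take a union bound over rounds and queries. With probability $1-o(1)$, every query satisfies
$$|\widehat F-F|\le m^{-1/4}(F+L_0)\le\tfrac\delta{10}\max(F,k).$$
Given $\sigma$, the queries do not depend on the Poisson draws. So Theorem C.1 and the assumption $k\ge C\delta^{-2}\ln(Qm)$ give
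$$|f(\mathcal I)-F|\le\tfrac\delta{10}\max(F,k)$$
for every query, again with probability $1-o(1)$. When both bounds hold, all the simulated answers are legal.

**The online phase.** Halt the simulated run just before any assignment that would take a load above $\alpha L$. Let $\eta:=m^{-1/4}$, and let $\mathcal E$ be the event that:

- the run is never halted;
- $\sigma$ is typical;
- each final type $t$ has at least $(1-\eta)mL_0w_t$ jobs.

The last two conditions hold with probability $1-o(1)$, by Lemma 2.3 and Theorem C.1.

Let $t$ be the final type of level $i$. Outside $U_i$, its jobs can use only $Z_t$ and the classes $Y_{u,t}$. By rule 2, these have total mass at most $w_t(1/\lambda+T/K)$. We have $\alpha(1+\varepsilon)\le1+3(\alpha-1)=1+(\lambda-1)/4$, so (3) gives
$$\alpha L\,(1/\lambda+T/K)\le(1-3\rho/4+\rho/50)L_0=(1-0.73\rho)L_0.$$
On $\mathcal E$, the load that level $i$ puts on the machines of $U_i$ is therefore at least
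$$mL_0w_t\big[(1-\eta)-(1+\eta)(1-0.73\rho)\big]\ge\frac{mL_0w_t\rho}2=\frac{L_0}4\,m\pi(U_i).\tag{5}$$

Now consider the moment just after level $i$. The machines of $U_i$ are divided by fair coins into two sides, $A_i$ and $U_{i+1}$. Neither the transcript nor the distribution of the earlier levels depends on this division. The distribution of the level-$i$ jobs, as unordered sets, is unchanged if the two sides are swapped. So, given the history and the unordered pair of sides, each side is equally likely to be $U_{i+1}$. Hence $U_{i+1}$ carries half the load of $U_i$ in expectation.

Let $\Lambda_i$ be the expected load on $U_i$ after the levels below $i$, divided by $m\pi(U_i)$. Since $\pi(U_{i+1})=\pi(U_i)/2$, inequality (5) gives
$$\Lambda_{i+1}\ge\Lambda_i+\Pr[\mathcal E]\,L_0/4.$$
Halting ensures $\Lambda_h\le\alpha L\le2\alpha L_0$. Thus $\Pr[\mathcal E]\le8\alpha/h\le1/4$.

**A fixed instance.** Given $(\sigma,\mathcal I)$, let the actual oracle return the simulated answer when it is legal, and $\max(f(\mathcal I),k)$ otherwise. This oracle is robust, and it reproduces the simulated run with probability $1-o(1)$.

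So the probability that either $\mathrm{FOpt}(\mathcal I)\ne L$ or the algorithm has load at most $\alpha L$ is at most $1/4+o(1)$. This also holds when the algorithm's coins are random. By averaging, some fixed pair $(\sigma,\mathcal I)$ has optimum $L$ and gives the algorithm success probability below $1/2$. ∎

## 3 A Matching Algorithm

**Theorem 3.1 (Upper Bound).** *Fix $\varepsilon_0\in(0,1]$. Suppose $1+\varepsilon_0\le\alpha\le m$, $\delta\le\varepsilon_0/50$ and $k\le\varepsilon_0L/50$. There is a deterministic algorithm with fractional load at most $\alpha L$ that uses*
$$O_{\varepsilon_0}\left(\frac{\log^2m}{\log\alpha\cdot\log\log m}\right)$$
*rounds of $m$ queries each to a $(k,\delta)$-robust oracle.*

Both theorems apply, for example, when $1+\varepsilon_0\le\alpha\le c\ln m$, $\delta=\varepsilon_0/50$, $k=\ln^2m$, $L=\lceil\ln^3m\rceil$ and $Q=m^2$.

The parameters in this section are independent of those in Section 2. Set
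$$q:=\lceil40/\varepsilon_0\rceil,\qquad\gamma:=1/q,\qquad\lambda:=\sqrt\alpha,\qquad\beta:=\gamma\lambda L,\qquad K:=\sqrt{\ln m},$$
$$N:=\lceil3K/\gamma+\log_K(m/\gamma)\rceil+1,\qquad\ell^*:=q(\lfloor\log_\lambda m\rfloor+1).$$
Then $\delta\le\gamma$ and $k<\beta$.

Each machine $v$ collects fractions of jobs in *batches* numbered $0,1,2,\dots$. Its *level* $\ell_v$ is the number of its open batch. It keeps the open batch and the $q$ batches before it, and discards older ones. A job's *holding* is its total amount in kept batches.

```
Algorithm 1: BID-&-AVERAGE
1.1   set all levels to 0
1.2   for each of q·ℓ* stages do
1.3       unmark all machines
1.4       each job e bids y_ev ← γ²/m on its lowest-level machines, 0 elsewhere
1.5       repeat N times
1.6           query each open batch's load; mark v if the answer is ≥ (1+γ)β
1.7           set y_ev ← 0 if v is marked or e has holding ≥ 1−γ
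1.8           if Σ_v y_ev ≤ γ/K then y'_e ← K·y_e else y'_e ← y_e
1.9           for each v, query Σ_e y'_ev/γ;
                  if the answer is ≤ 2β then y_ev ← y'_ev for all e
1.10          add an amount y_ev of each job e to the open batch of v
1.11      record the contents of the kept batches as a snapshot
1.12      increase the level of each marked machine by 1
1.13  average the snapshots, and rescale each job to total 1
```

The state of a job $e$ is a function of $e$ and the earlier answers. Its bids sum to at most $\gamma$, so its holding never exceeds $1$. Thus lines 1.6 and 1.9 are valid queries. When a job arrives online, we replay the answers to find its assignment.

**Lemma 3.2 (Progress).** *Every batch has load at most $(1+6\gamma)\beta$, and every closed batch has load at least $\beta$. In each stage, every job either has holding at least $1-\gamma$ in the snapshot, or has all its lowest-level machines marked.*

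*Proof.* There are at most $mL$ jobs, so the bids on a machine initially sum to at most $\gamma^2L\le\gamma\beta$. They increase only in line 1.9, and after an increase they sum to at most $2(1+\gamma)\gamma\beta\le3\gamma\beta$. The open batch of an unmarked machine has load at most $(1+\gamma)^2\beta$ before line 1.10, which gives the upper bound. The open batch of a marked machine has load at least $\beta$, because $k<\beta$.

For the last claim, it suffices to show that line 1.7 sets every positive bid to zero during the stage. In an iteration where $y_{ev}$ stays positive, at least one of the following happens.

- The bids of $e$ sum to more than $\gamma/K$. Its holding then grows by more than $\gamma/K$, which can happen at most $K/\gamma$ times.
- The answer for $v$ in line 1.9 exceeds $2\beta$. Then $\sum_{e'}y'_{e'v}>\gamma\beta$, so the open batch of $v$ grows by more than $\gamma\beta/K$. This can happen at most $2K/\gamma$ times.
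- The bid $y_{ev}$ is multiplied by $K$. This can happen at most $\log_K(m/\gamma)$ times.

Together these account for fewer than $N$ iterations. ∎

**Lemma 3.3 (Expansion).** *All levels stay below $\ell^*$.*

*Proof.* At the end of a stage, let $M_i:=\{v:\ell_v\ge i\}$. A machine in $M_{i+q}$ keeps $q$ closed batches, all numbered at least $i$, with total load at least $q\beta=\lambda L$.

Jobs bid only on their lowest-level machines, and levels never decrease. So every job in these batches is contained in $M_i$. There are at most $L|M_i|$ such jobs, each with holding at most $1$. Hence $|M_{i+q}|\le|M_i|/\lambda$, and $M_{\ell^*}$ is empty. ∎

*Proof of Theorem 3.1.* By Lemma 3.2, whenever a job has holding below $1-\gamma$ in a snapshot, the lowest level among its machines increases. By Lemma 3.3, this happens in at most $\ell^*$ of the $q\ell^*$ stages. Its average holding is therefore at least $(1-\gamma)^2$.

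Each snapshot has load at most $(q+1)(1+6\gamma)\beta$. After rescaling, the load is at most
$$\frac{(1+\gamma)(1+6\gamma)}{(1-\gamma)^2}\,\lambda L\le e^{10\gamma}\sqrt\alpha\,L\le\alpha L,$$
where we used $20\gamma\le\varepsilon_0/2\le\ln\alpha$. The number of rounds is $2Nq\ell^*$, with $N=O_{\varepsilon_0}(\log m/\log\log m)$ and $\ell^*=O_{\varepsilon_0}(\log m/\log\alpha)$. ∎

## 4 Conclusions

Our bounds match when the ratio is bounded away from $1$ and is at most $c\ln m$. We have not determined the dependence on $\varepsilon$ for ratio $1+\varepsilon$: up to logarithmic factors, our lower bound grows as $1/\varepsilon$ and the bound of Argue et al. grows as $1/\varepsilon^2$.

Two other questions remain. The hard instances use jobs with $m^{\Omega(1)}$ allowed machines, and we do not know the right number of rounds for small jobs. Also, our algorithm outputs a more complicated rule than a single vector of proportional weights. Can such a vector be learned in $O(\log^2m/\log\log m)$ rounds?

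## A Proofs from Section 2.1

*Proof of Lemma 2.3.* By (2), there are at most $m^{1/200}$ classes, each of expected size at least $m^{0.99}$. A Chernoff bound and a union bound show that $\sigma$ is typical with probability $1-o(1)$.

For a typical $\sigma$, every slot satisfies $\sum_vg_{t,i}(\sigma(v))=(1\pm m^{-1/3})m$. Sum over tuples one coordinate at a time. Excluding the machines already chosen removes at most $d/\pi_*\le m^{1/100}$ from each sum. So each free coordinate contributes a factor $(1\pm2m^{-1/3})m$.

Finally, $(m-d)^d\le(m)_d\le m^d$ and $dm^{-1/3}=o(m^{-0.3})$. Taking $d$ free coordinates gives (i), and taking $d-1$ gives (ii). ∎

## B Proofs from Section 2.3

*Proof of Lemma 2.6.* We treat the weights first, and then the three bounds in (2).

*Weights.* Each step splits its weight evenly over its home slots. A main type then gives weighted degree $1$ to $G_j$. A mask at position $b$ gives
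$$(\Delta_{b+1}-\Delta_{b+2})/D_b\in[1/(2K),\,1/K]\tag{6}$$
to each class in its home set.

The final type $t$ of level $i$ puts weight $\rho$ on its $A_i$ slot, and spreads weight $1/\lambda$ evenly over its outer slots. This gives weighted degree $1$ to both $A_i$ and $Z_t$. Hence every class has weighted degree at most $1+B/K$. Averaging over $\pi$ gives $\sum_tw_t\le2$.

*Job size.* By (3), $d\le(1+1/K)K^{2B}\le2m^{1/500}$.

*Total mass.* We now work with the masses before normalization. Let $p_j:=\pi(\Pi_j)$, so that $p_{H+1}=1$. Rule 2 gives
$$\frac{w_t}{2K}\le\pi(Y_{u,t})\le\frac{w_t}K,\qquad\frac{w_t}\lambda\le\pi(Z_t)\le2w_t.$$
In rule 4, between $K^{2B}$ and $d$ outer slots supply a degree between $\Delta-\Delta_1$ and $\Delta$ to each class. Therefore
$$(1-2/K)\,p_{j+1}\le\pi(G_j)\le\lambda p_{j+1}.\tag{7}$$

By (6), the types of phase $j$ have total mass at most $2p_j$. The final types have total mass at most $1/\rho$. With $\mu_j:=\max(1/\rho,p_{j+1},\dots,p_{H+1})$, we get
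$$p_j\le\lambda\mu_j+\frac BK\,(2p_j+2H\mu_j).$$
By (3), this implies $p_j\le\lambda(1+1/H)\mu_j$. Induction gives $p_j\le e\lambda^H/\rho$ for all $j$. Adding the pools and the classes $Z_t$, the total class mass is at most $8eH\lambda^H/\rho\le K\lambda^H$.

*Smallest mass.* By (7), $\pi(G_j)\ge(1-2/K)^H\ge1/2$. By (6), each mask then has mass at least $1/(4K)$. So every type has mass at least $2^{-h}/K$. Since $\lambda\le K$, every class has mass at least $2^{-h-1}K^{-2}$.

After normalization,
$$\pi_*\ge2^{-h-1}K^{-3}\lambda^{-H}.$$
Here $\lambda^H\le m^{1/1000}$ and $2^hK^3\le m^{O(c)}$. Thus $\pi_*\ge m^{-1/200}$ when $c$ is small enough. ∎

## C Two Standard Inequalities

**Theorem C.1 (Bernstein's Inequality for Poisson Sums).** *Let $X=\sum_ix_iN_i$, where the $N_i$ are independent Poisson variables and $x_i\in[0,1]$. If $\mathbb E[X]\le U$ and $0<\eta\le1$, then*
$$\Pr\big[\,|X-\mathbb E[X]|>\eta U\,\big]\le2e^{-\eta^2U/3}.$$

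**Theorem C.2 (Hypercontractivity; O'Donnell, 2014, Chapter 10).** *Consider a finite product probability space in which every outcome of every coordinate has probability at least $\pi_*$. If $g$ is a sum of functions that each depend on at most $j$ coordinates, then for every $q\ge2$,*
$$\|g\|_q\le(q/\pi_*)^{j/2}\,\|g\|_2.$$
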